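\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\mi}[2]{\mathrm{I}(#1:#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\title{Communication versus error profiles\\ of classical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{blind} compression, Alice holds samples from distributions chosen out of a known ensemble, without being told which were chosen, and Bob must produce samples from nearly the same distributions. Anshu, Leung and Touchette found two distributions on $d$ letters that cost $(\log d)-7$ bits per sample at a per-copy error of about $d^{-4}$, even with free entanglement. They asked how the cost depends on the error.

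We answer this for per-copy error and every finite ensemble of $k$ classical distributions, up to an additive $O(k)$ bits that depends neither on the alphabet nor on the error. We give a geometric formula for the entanglement-assisted rate, which extends the Koashi-Imoto entropy to finite error. We then prove that multiplying the error by $N\geq1$ saves at most $\frac{k-1}{2}\log N+2(k-1)$ bits, for every ensemble and from every starting error. This is essentially the only restriction: every bounded non-decreasing function of $\log(1/\eps)$ that starts at zero and has slope at most $\frac{k-1}{2}$ is, within $8(k-1)$ bits, the rate of some ensemble. For two distributions, the bound $(\log d)-7$ extends to error $d^{-2}$, and this order is optimal.
\end{abstract}

\section{Introduction}

\subsection{Blind compression at finite error and related problems}

Many coding theorems identify the cost of a task as its error tends to zero. Such a theorem can be a poor guide at a small fixed error, because the speed of convergence may depend strongly on the source. Blind compression is a striking example, already for classical data.

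Fix distributions $\rho^x$ on an alphabet of $d$ letters, where the label $x$ takes $k$ values with prior $p_X$. Define
\begin{equation}
\label{eq:source}
p_{XC}(x,c)=p_X(x)\,\rho^x(c).
\end{equation}
A Referee draws $n$ independent pairs $(X_i,C_i)$ from (\ref{eq:source}) and hands $C_1,\ldots,C_n$ to Alice. She sends a message to Bob, who outputs $C_1',\ldots,C_n'$. His letters need not equal hers, but they must have the right correlation with the labels. We work in the following model.
\begin{itemize}
\item The task is \emph{blind}: Alice never sees the labels.
\item Entanglement is free, and we count classical bits. Our protocols only need shared randomness.
\item The error is \emph{local}: each pair $(X_i,C_i')$ must be within trace distance $\eps$ of (\ref{eq:source}). The stricter \emph{global} criterion compares all $n$ pairs at once.
\end{itemize}
We write $R(\eps)$ for the optimal number of bits per sample.

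As $\eps\to0$, the rate tends to the entropy of $C$ after letters carrying the same information about $X$ have been merged. This is the classical case of the theorem of Koashi and Imoto \cite{KI}. Anshu, Leung and Touchette \cite{ALT} showed that this value is fragile, since any two distributions can be compressed to $2\log\log\frac d\eps+2\log\frac1\eps+O(1)$ bits. They also showed that the uniform and `staircase' distributions need $(\log d)-7$ bits at $\eps=1/(24d^4\log d)$, although their Holevo information is at most $1$. They asked for the trade-off between communication and error, under both error criteria.

For global error, Kuroiwa \cite{Kuroiwa} has recently proved an exponential strong converse, so a constant error does not lower the asymptotic rate. For local error, the following is known.

The rate $R(\eps)$ is the least mutual information of a channel that preserves (\ref{eq:source}) to within $\eps$. Baghali Khanian, Kuroiwa and Leung \cite{KKL} proved a formula of this kind for all mixed states, and Kramer and Savari \cite{KS} had studied a version with an empirical error criterion. The formula is our starting point. It leaves a minimization over channels for each $\eps$, and bounding such a minimum for a single ensemble is the main work in \cite{ALT}. Kuroiwa and Leung \cite{KL} gave further protocols and studied them numerically on pairs of distributions.

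There are also worst-case results. Hirche and Winter \cite{HW} showed that $(O(1/\eps))^k$ messages always suffice; see also \cite[Appendix H]{Wolff}. In the related problem of channel degrading, the optimal worst-case loss of mutual information with $L$ output letters has order $L^{-2/(k-1)}$ \cite{Tal,KT}. For non-commuting states, single-copy compression to a size independent of the dimension is impossible \cite{Wolff,SZ}.

To our knowledge, two questions have remained open. Which feature of a given ensemble decides its rate at a given error? And which functions $\eps\mapsto R(\eps)$ can occur?

\subsection{Main results, techniques and consequences}
\label{sec:results}

We answer both questions up to an additive $O(k)$ bits.

Let $p(c)$ be the probability of the letter $c$, and let $w_c\in\bR^k$ be the posterior distribution of $X$ given $C=c$. Delete letters of probability zero and merge letters with equal posteriors. Let $V$ be the span of the differences $w_c-w_{c'}$, and put
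$$D=\dim V\leq k-1.$$
Let $P$ be the orthogonal projection of the cube $[0,1]^k$ onto $V$.

Give each letter a \emph{price} $b_c$, and assign each point $a\in P$ to the letter that maximizes $\ip{a}{w_c}-b_c$. This cuts $P$ into convex cells. The prices can be chosen so that the cell of $c$ fills a fraction $p(c)$ of the volume, for every $c$. Now lower the price of one letter $c$ by $\eps$, and let $p_\eps(c)$ be the fraction that its cell then fills. Define
\begin{equation}
\label{eq:Heps}
\HH_\eps=\sum_c p(c)\log\frac{1}{p_\eps(c)}.
\end{equation}
Thus $\HH_0$ is the Koashi-Imoto rate, and one set of prices serves for all $\eps$.

\begin{theorem}
\label{thm:formula}
For every finite ensemble of classical distributions and every local error $\eps>0$,
$$\HH_\eps-2.13\,D-1\;\leq\;R(\eps)\;\leq\;\HH_\eps+D.$$
\end{theorem}

So the saving over the Koashi-Imoto rate is $\sum_cp(c)\log\frac{p_\eps(c)}{p(c)}$, up to $O(k)$ bits. For two distributions, $p_\eps(c)$ is the length of an explicit interval; see (\ref{eq:lorenz}).

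For the second question, call $r:[0,\infty)\to[0,\log d]$ a \emph{$(k,d)$-profile} if
$$r(0)=0\quad\text{and}\quad 0\leq r(s')-r(s)\leq\frac{k-1}{2}\,(s'-s)\quad\text{for all }s\leq s'.$$

\begin{theorem}
\label{thm:profiles}
Let $k\geq2$ and $d\geq1$, and consider the local error model.
\begin{enumerate}
\item[(a)] Every ensemble of $k$ distributions on $d$ letters satisfies
\begin{equation}
\label{eq:scaling}
R(\eps)\;\geq\;R(\eps')-\frac{k-1}{2}\log\frac{\eps}{\eps'}-2(k-1)\qquad\text{for all }0<\eps'\leq\eps.
\end{equation}
Moreover, there is a $(k,d)$-profile $r$ with $|R(2^{-s})-r(s)|\leq2(k-1)$ for all $s\geq0$.
\item[(b)] For every $(k,d)$-profile $r$, there is an ensemble of $k$ distributions on at most $d$ letters with $|R(2^{-s})-r(s)|\leq8(k-1)$ for all $s\geq0$.
\end{enumerate}
\end{theorem}

The exponent $\frac{k-1}{2}$ is the one that channel degrading suggests for the worst case. Inequality (\ref{eq:scaling}) says more, as it holds for each ensemble and between any two errors. An ensemble that is cheap at one error cannot catch up with the worst case at a smaller error. In the other direction, a lower bound proved at one error can be carried to every larger error at a known cost.

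These theorems show how far the example of \cite{ALT} can be pushed.

\begin{corollary}
\label{cor:staircase}
Let $d\geq2$ and $0<\eps\leq1$. The equiprobable ensemble of the uniform distribution and the staircase distribution $\rho^1(c)=\frac{2(d-c+1)}{d(d+1)}$ has
$$R(\eps)\geq\min\Big\{\log d,\;\frac12\log\frac1\eps\Big\}-7.$$
Every ensemble of two distributions on $d$ letters has $R(\eps)\leq\min\{\log d,\;\frac12\log\frac1\eps+2\}$.
\end{corollary}

Hence the bound $(\log d)-7$ holds up to $\eps=d^{-2}$, and no pair satisfies it beyond $\eps=2^{18}d^{-2}$. At every error, the staircase ensemble is within $9$ bits of the hardest pair.

The proofs use three ideas.
\begin{itemize}
\item The cells define a test that Bob can pass only if he nearly locates Alice's cell. This gives the lower bound in Theorem \ref{thm:formula}. No other test is much harder, because any test can be passed by describing a point in a translate of Alice's enlarged cell, and all the translates fit inside $2P$. The minimax theorem then gives one channel that passes every test, as in Le Cam's randomization criterion \cite{LeCam}.
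\item To prove (\ref{eq:scaling}), we soften the cell boundaries. The result is an entropic optimal transport plan, and it gives an explicit channel whose information is within $1.73D$ bits of optimal. We show that the mutual information of the plan has slope at most $D/2$ on a logarithmic scale. For regular marginals, this growth is known asymptotically \cite{MS}. We need it at every scale, with one marginal discrete. The general bound on the varentropy of log-concave densities (see \cite{FMW}) would only give slope $D$. We gain the factor $2$ from a dimensional Brascamp-Lieb inequality of the type proved by Bolley, Gentil and Guillin \cite{BGG}. We combine it with the fact that the Hessian of an entropic potential is a covariance, which Chewi and Pooladian \cite{CP} also used with Brascamp-Lieb.
\item The ensembles in Theorem \ref{thm:profiles}(b) have their posteriors on products of Cantor sets, with gaps chosen to fit the profile.
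\end{itemize}

\subsection{Conclusion}

For a fixed number of classical distributions, our results determine the trade-off between communication and local error up to a constant number of bits. They say little when $k$ is comparable to $\log d$ or larger, since the additive terms are then as large as the rate. It would be interesting to find a formula for that regime. We also do not know whether the term $2(k-1)$ in (\ref{eq:scaling}) can be dropped, that is, whether $\eps^{(k-1)/2}\,2^{R(\eps)}$ is always non-decreasing.

\section{Notations and facts used}

\subsection{Basic notions}

We write $\log$ for base $2$ and $\ln$ for base $e$. Entropy $\HH$, mutual information $\mathrm I$ and relative entropy $\KL$ are in bits. The trace distance is $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and distributions are identified with diagonal states.

\begin{definition}[Entanglement-assisted blind distribution compression, \cite{ALT}]
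In an $(n,R,\eps)$ protocol, Alice and Bob share a state on $E_AE_B$ that is independent of the source. Alice measures $C_1\ldots C_nE_A$ and sends the outcome $T$, which takes at most $2^{nR}$ values. Bob maps $TE_B$ to $C_1'\ldots C_n'$. For every $i$, the state of $X_iC_i'$ must be within trace distance $\eps$ of $p_{XC}$. For $\eps>0$, $R(\eps)$ is the infimum of $R$ over all $n$ and all such protocols.
\end{definition}

Deleting letters of probability zero and merging letters with equal posteriors does not change $R(\eps)$, because there are stochastic maps in both directions that carry one ensemble exactly to the other. So we assume that all $p(c)$ are positive and all $w_c$ are distinct. If $D=0$, one letter is left and $R(\eps)=\HH_\eps=0$. We therefore assume $D\geq1$.

A \emph{channel} is a stochastic matrix $M$ on the alphabet. Applying it to $C$ gives a Markov chain $X-C-C'$. Its \emph{information} is $\mi{C}{C'}$, and its \emph{error} is
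$$\err(M)=\Delta(p_{XC'},p_{XC})=\sum_xp_X(x)\,\Delta(\rho^xM,\rho^x).$$
A \emph{test} $f$ consists of a vector $f_c\in[0,1]^k$ for each letter $c$. Given $C$ and $C'$, the label $X$ has distribution $w_C$. Hence
\begin{equation}
\label{eq:tests}
\err(M)=\max_f\E\big[f_C(X)-f_{C'}(X)\big]=\max_f\E\,\ip{f_C-f_{C'}}{w_C}.
\end{equation}

\subsection{List of geometric quantities}

\begin{enumerate}
\item {\bf The polytope.} $P$ is a convex polytope of full dimension in $V$. Let $\nu$ be the uniform probability measure on $P$. The entries of any $v\in V$ sum to zero, so
\begin{equation}
\label{eq:support}
\max_{a\in P}\ip av=\max_{f\in[0,1]^k}\ip fv=\tfrac12\|v\|_1\qquad(v\in V).
\end{equation}
\item {\bf Lifts.} A \emph{lift} of $a\in P$ is a point $f\in[0,1]^k$ that projects to $a$. Since $f-a$ is orthogonal to $V$, the number $\ip{f-a}{w_c}$ does not depend on $c$.
\item {\bf Cells.} For prices $b$ and any $a\in V$, let
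$$g(a)=\max_c\big(\ip a{w_c}-b_c\big),\qquad\delta(a,c)=g(a)-\ip a{w_c}+b_c.$$
The function $\delta(\cdot,c)$ is convex and non-negative on $V$. For $\eps\geq0$, let
$$S_\eps(c)=\{a\in P:\delta(a,c)\leq\eps\},\qquad p_\eps(c)=\nu(S_\eps(c)).$$
\item {\bf Soft cells.} For prices $b$, a parameter $\beta>0$ and any $a\in\bR^k$, let
$$G(a)=\ln\sum_ce^{\beta\ip a{w_c}-b_c},\qquad\pi(c|a)=e^{\beta\ip a{w_c}-b_c-G(a)}.$$
The distribution $\pi(\cdot|a)$ is unchanged when $a\in P$ is replaced by a lift.
\end{enumerate}

\subsection{Basic facts used in our proofs}

The first two facts are known. Appendix \ref{app:facts} recalls their proofs.

\begin{fact}[Single-letter formula, see \cite{KKL}]
\label{fact:single}
For $\eps>0$, $R(\eps)$ is the least information of a channel with error at most $\eps$. In particular, $R$ is convex and non-increasing, $R\leq\log d$, and $R(1)=0$.
\end{fact}

\begin{fact}[Existence of prices, see \cite{AHA} for (i)]
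\label{fact:prices}
(i) There are prices with $p_0(c)=p(c)$ for all $c$. (ii) There are prices $b(\beta)$, depending smoothly on $\beta>0$, with $\int\pi(c|a)\,d\nu(a)=p(c)$ for all $c$.
\end{fact}

Cells always use a fixed choice of prices as in (i), and any choice will do. Soft cells use the prices in (ii). Distinct cells $S_0(c)$ meet inside hyperplanes, so they partition $P$ up to measure zero.

\begin{fact}[Gibbs' variational inequality]
\label{fact:gibbs}
For probability measures $\mu,\nu$ and a bounded function $\varphi$,
$$\ln2\cdot\KL(\mu\|\nu)\geq\int\varphi\,d\mu-\ln\int e^\varphi\,d\nu.$$
\end{fact}

\begin{fact}[Minimax theorem]
\label{fact:minimax}
Let $F$ be affine in each of two arguments, which range over non-empty compact convex sets in finite dimension. Then $\min\max F=\max\min F$.
\end{fact}

\begin{fact}[Pr\'ekopa's theorem, \cite{Prekopa}]
\label{fact:prekopa}
If $F(y,t)\geq0$ is log-concave on $\bR^D\times\bR$, then $t\mapsto\int F(y,t)\,dy$ is log-concave.
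\end{fact}

\section{Matching bounds on blind distribution compression}

Theorem \ref{thm:formula} is the combination of Lemmas \ref{lem:lower} and \ref{lem:upper} below. We first observe that the output distribution of a channel can be corrected cheaply.

\begin{claim}
\label{clm:repair}
For $\eps>0$, there is a channel with information at most $R(\eps)$ and error at most $2\eps$ whose output has distribution exactly $p$.
\end{claim}
\begin{proof}
Let $\tilde C$ be the output of an optimal channel in Fact \ref{fact:single}. Its distribution is within $\eps$ of $p$. Using a maximal coupling, generate from $\tilde C$ a letter $C'$ with distribution $p$ and $\Pr[C'\neq\tilde C]\leq\eps$. This adds at most $\eps$ to the error, and by data processing it adds no information.
\end{proof}

\subsection{Lower bound}

\begin{lemma}
\label{lem:lower}
$R(\eps)\geq\HH_\eps-2.13D-1$.
\end{lemma}
\begin{proof}
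Let $C'$ be the output of the channel in Claim \ref{clm:repair}. Draw $A$ uniformly from $S_0(C)$ and $A'$ uniformly from $S_0(C')$, using fresh randomness. Both have distribution $\nu$. Let $\bar a_c$ be the centroid of $S_0(c)$, and let $f_c$ be a lift of it. Then
\begin{equation}
\label{eq:smallgap}
\E\,\delta(A',C)\overset{(a)}=\E\,\ip{\bar a_C-\bar a_{C'}}{w_C}\overset{(b)}=\E\,\ip{f_C-f_{C'}}{w_C}\overset{(c)}\leq2\eps.
\end{equation}
In $(a)$ we subtracted $\E\,\delta(A,C)=0$ and used $\E\,g(A')=\E\,g(A)$. Step $(b)$ holds because $\ip{f_{c'}-\bar a_{c'}}{w_c}$ is a function of $c'$ alone, and $C,C'$ have the same distribution. Step $(c)$ is (\ref{eq:tests}).

Next we bound the growth of the cells. Fix $a_0\in S_0(c)$ and $u\geq1$. By convexity of $P$ and of $\delta(\cdot,c)$, the map $a\mapsto a_0+(a-a_0)/u$ sends $S_{u\eps}(c)$ into $S_\eps(c)$. So for all $u\geq0$,
$$p_{u\eps}(c)\leq\max\{1,u\}^D\,p_\eps(c)\leq e^{Du/e}\,p_\eps(c).$$
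With $\theta=2D/e$, this gives
\begin{equation}
\label{eq:partition}
\int e^{-\theta\delta(a,c)/\eps}\,d\nu(a)=\int_0^\infty\theta e^{-\theta u}\,p_{u\eps}(c)\,du\leq2\,p_\eps(c).
\end{equation}

Let $\mu_c$ be the distribution of $A'$ given $C=c$. Apply Fact \ref{fact:gibbs} with $\varphi=-\theta\delta(\cdot,c)/\eps$, and use (\ref{eq:smallgap}) and (\ref{eq:partition}):
$$R(\eps)\geq\mi C{C'}\geq\mi C{A'}=\sum_cp(c)\,\KL(\mu_c\|\nu)\geq\HH_\eps-1-2\theta\log e.$$
Finally, $2\theta\log e=\frac{4\log e}{e}D<2.13D$.
\end{proof}

\subsection{Upper bound}

\begin{lemma}
\label{lem:upper}
$R(\eps)\leq\HH_\eps+D$.
\end{lemma}
\begin{proof}
The channels with information at most $\HH_\eps+D$ form a non-empty compact convex set. By Fact \ref{fact:single}, (\ref{eq:tests}) and Fact \ref{fact:minimax}, it suffices to find, for each test $f$, a channel in this set with $\E\,\ip{f_C-f_{C'}}{w_C}\leq\eps$.

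Fix $f$, and let $v_c\in P$ be the projection of $f_c$. There are numbers $\kappa_{c'}$ such that
$$\ip{f_{c'}}{w_c}=\ip{v_{c'}}{w_c}+\kappa_{c'}\qquad\text{for all }c,c'.$$
The channel acts as follows.
\begin{itemize}
\item Given $C$, draw $A$ uniformly from $S_\eps(C)$ and set $Y=A+v_C$.
\item Output the first letter $C'$ that minimizes $g(Y-v_{C'})-\kappa_{C'}$.
\end{itemize}

{\bf Information.} The point $Y$ lies in $P+P=2P$, so its differential entropy is at most $\log(2^D\vol P)$. Given $C=c$, it is uniform on a set of volume $p_\eps(c)\vol P$. Hence $\mi C{C'}\leq\mi CY\leq D+\HH_\eps$.

{\bf Error.} With probability one,
\begin{align*}
\ip{A+v_C-v_{C'}}{w_C}-b_C-\kappa_{C'}&\overset{(a)}\leq g(Y-v_{C'})-\kappa_{C'}\\
&\overset{(b)}\leq g(A)-\kappa_C\\
&\overset{(c)}\leq\ip A{w_C}-b_C+\eps-\kappa_C.
\end{align*}
Here $(a)$ is the definition of $g$ on $V$, $(b)$ is the choice of $C'$, and $(c)$ holds since $A\in S_\eps(C)$. Rearranging gives $\ip{f_C-f_{C'}}{w_C}\leq\eps$.
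\end{proof}

\section{Lower bound relating the rates at two errors}

This section proves Theorem \ref{thm:profiles}(a). For $\beta>0$, draw $A$ from $\nu$ and then $C$ from $\pi(\cdot|A)$. By Fact \ref{fact:prices}, $C$ has distribution $p$. Define
$$J(\beta)=\mi AC.$$
The argument has three steps.
\begin{itemize}
\item We construct a channel with error at most $D/\beta$ and information at most $J(\beta)$.
\item We show that no channel with comparable error has much less information.
\item We bound the derivative of $J$.
\end{itemize}
We will use the mean and covariance
$$\bar w(a)=\sum_c\pi(c|a)\,w_c,\qquad\Sigma(a)=\sum_c\pi(c|a)\,(w_c-\bar w(a))(w_c-\bar w(a))^{\mathsf T}.$$
The vectors $w_c-\bar w(a)$ lie in $V$ and span it, so $\Sigma(a)$ is positive definite on $V$. Differentiating in $a\in V$ gives
\begin{equation}
\label{eq:derivs}
\nabla\ln\pi(c|a)=\beta\,(w_c-\bar w(a)),\qquad\nabla^2\ln\pi(c|a)=-\beta^2\,\Sigma(a).
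\end{equation}

\subsection{A nearly optimal channel}

\begin{lemma}
\label{lem:channel}
$R(D/\beta)\leq J(\beta)$.
\end{lemma}
\begin{proof}
Given $C=c$, draw $A$ from the density $\pi(c|a)/p(c)$ with respect to $\nu$. Then draw $C'$ from $\pi(\cdot|A)$. The information of this channel is at most $\mi CA=J(\beta)$.

Given $A=a$, the label $X$ has distribution $\bar w(a)$ and is independent of $C'$. Let $\mathbf n(a)\in V$ be the outer unit normal of $P$. By (\ref{eq:derivs}) and the divergence theorem,
$$p_{XC}(\cdot,c)-p_{XC'}(\cdot,c)=\int\pi(c|a)\,(w_c-\bar w(a))\,d\nu(a)=\frac1{\beta\vol P}\int_{\partial P}\pi(c|a)\,\mathbf n(a).$$
Take $\frac12\|\cdot\|_1$ of both sides and sum over $c$:
$$\Delta(p_{XC},p_{XC'})\overset{(a)}\leq\frac1{\beta\vol P}\int_{\partial P}\tfrac12\|\mathbf n(a)\|_1\overset{(b)}=\frac1{\beta\vol P}\int_{\partial P}\ip a{\mathbf n(a)}\overset{(c)}=\frac D\beta.$$
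Step $(a)$ uses $\sum_c\pi(c|a)=1$. Step $(b)$ uses (\ref{eq:support}), since $a$ maximizes $\ip\cdot{\mathbf n(a)}$ over $P$. Step $(c)$ is the divergence theorem again.
\end{proof}

\begin{lemma}
\label{lem:softlower}
$R(\eps)\geq J(\beta)-2\beta\eps\log e$ for all $\beta,\eps>0$.
\end{lemma}
\begin{proof}
Let $C'$ be the output of any channel with error at most $\eps$. Let $f_c$ be a lift of the point $\E[A|C=c]\in P$, and set $\varphi(x,c)=\beta f_c(x)-G(f_c)$. Since $0\leq\ip{f_c}{w_{c'}}\leq1$ for all $c'$, we have $0\leq G(f_c)-G(0)\leq\beta$. Thus $\varphi$ takes values in an interval of length $2\beta$. Now
\begin{align*}
-\ln2\cdot\HH(C|C')&\overset{(a)}\geq\E\ln\pi(C|f_{C'})=\E\,\varphi(X,C')-\E\,b_C\\
&\overset{(b)}\geq\E\,\varphi(X,C)-\E\,b_C-2\beta\eps=\E\ln\pi(C|f_C)-2\beta\eps\\
&\overset{(c)}\geq\E\ln\pi(C|A)-2\beta\eps=-\ln2\cdot\HH(C|A)-2\beta\eps.
\end{align*}
Step $(a)$ is the non-negativity of relative entropy, and $(b)$ uses the bound on the error. Step $(c)$ is Jensen's inequality for the concave function $\ln\pi(c|\cdot)$. Divide by $\ln2$, add $\HH(C)$, and apply Fact \ref{fact:single}.
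\end{proof}

\subsection{Growth of the mutual information}

\begin{lemma}
\label{lem:slope}
For $0<\beta\leq\beta'$, it holds that $\;0\leq J(\beta')-J(\beta)\leq\frac D2\log\frac{\beta'}\beta$.
\end{lemma}
\begin{proof}
Let $\Lambda(a,c)=\ln\pi(c|a)$ and $\xi=\beta\,\frac{d\Lambda}{d\beta}$, where the derivative includes the dependence of the prices on $\beta$. Differentiating the identities $\sum_c\pi(c|a)=1$ and $\int\pi(c|a)\,d\nu=p(c)$ gives
\begin{equation}
\label{eq:centered}
\E[\xi|A]=0,\qquad\E[\xi|C]=0.
\end{equation}
Each of $\Lambda$ and $\xi$ equals $\beta\ip a{w_c}$ plus a function of $a$ plus a function of $c$. So (\ref{eq:centered}) implies $\E[\xi(\Lambda-\xi)]=0$. Since $J=\HH(C)+\log e\cdot\E\Lambda$, we obtain
$$\ln2\cdot\beta J'(\beta)=\E[\xi\Lambda]+\E\,\xi=\E\,\xi^2\geq0.$$
By (\ref{eq:centered}) again, $\E\,\xi^2=\E[\xi(\Lambda-\E[\Lambda|C])]$. The Cauchy-Schwarz inequality then gives
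$$\E\,\xi^2\leq\E\Var(\Lambda|C).$$

Given $C=c$, the point $A$ has density proportional to $e^{\Lambda(\cdot,c)}$ on $P$. Apply Claim \ref{clm:variance} below to $U=-\Lambda(\cdot,c)$, substitute (\ref{eq:derivs}), and average over $c$:
$$4\,\E\Var(\Lambda|C)\leq D+\E\,\big\langle\Sigma(A)^{-1}(w_C-\bar w(A)),\,w_C-\bar w(A)\big\rangle.$$
We evaluate the last term by conditioning on $A$ instead of $C$. It equals $\E\Tr[\Sigma(A)^{-1}\Sigma(A)]=D$. Hence $0\leq\ln2\cdot\beta J'(\beta)\leq D/2$, and integration proves the lemma.
\end{proof}

The proof relied on the next claim, which is a form of the dimensional Brascamp-Lieb inequality \cite{BGG}. We need it on a polytope, so we derive it directly from Pr\'ekopa's theorem.

\begin{claim}
\label{clm:variance}
Let $U$ be a smooth function on $V$ with positive definite Hessian, and let $Q=\ip{(\nabla^2U)^{-1}\nabla U}{\nabla U}$. If $A$ has density proportional to $e^{-U}$ on $P$, then
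$$4\Var U(A)\leq D+\E\,Q(A).$$
\end{claim}
\begin{proof}
Fix $\eta>0$, put $K=Q-2U+\eta$, and define for $y\in V$ and $t>0$
$$\Psi(y,t)=t^2\,U(y/t)+\tfrac12(t-1)^2K(y/t).$$
Every line through a point $(a,1)$ can be written as $(y,t)=(a+\tau(v+\sigma a),\,1+\tau\sigma)$, with parameter $\tau$ and $(v,\sigma)\neq0$. Along this line, $y/t=a+\tau v-\tau^2\sigma v+O(\tau^3)$. Write $B=\nabla^2U(a)$. Expanding to second order,
\begin{align*}
\frac{d^2\Psi}{d\tau^2}\Big|_{\tau=0}&=\ip{Bv}v+2\sigma\ip{\nabla U}v+\sigma^2(2U+K)\\
&=\big\langle B(v+\sigma B^{-1}\nabla U),\,v+\sigma B^{-1}\nabla U\big\rangle+\eta\sigma^2>0.
\end{align*}
So $\Psi$ has positive definite Hessian on the compact set $P\times\{1\}$. For small $t_0>0$, the same holds on the convex set $\Omega=\{(y,t):y\in tP,\ |t-1|<t_0\}$. By Fact \ref{fact:prekopa}, applied to $e^{-\Psi}$ times the indicator of $\Omega$, the function
$$t\;\mapsto\;\ln\int_{tP}e^{-\Psi(y,t)}\,dy=D\ln t+\ln\int_Pe^{-t^2U(a)-\frac12(t-1)^2K(a)}\,da$$
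is concave near $t=1$. Its second derivative at $t=1$ is
$$-D+\Var(2U(A))-\E[2U(A)+K(A)]=-D+4\Var U(A)-\E\,Q(A)-\eta.$$
This is at most zero for every $\eta>0$, as required.
\end{proof}

\subsection{Final lower bound}

\begin{proof}[Proof of Theorem \ref{thm:profiles}(a)]
Use Lemma \ref{lem:softlower} with $\beta=D/(4\eps)$, followed by Lemma \ref{lem:slope}:
$$R(\eps)\geq J\Big(\frac D{4\eps}\Big)-\frac D2\log e\geq J\Big(\frac D\eps\Big)-D-\frac D2\log e.$$
Together with Lemma \ref{lem:channel}, this shows that for all $\eps>0$,
\begin{equation}
\label{eq:sandwich}
J(D/\eps)-1.73D\leq R(\eps)\leq J(D/\eps).
\end{equation}
For $\eps'\leq\eps$, Lemma \ref{lem:slope} now gives
$$R(\eps')\leq J(D/\eps')\leq J(D/\eps)+\frac D2\log\frac\eps{\eps'}\leq R(\eps)+1.73D+\frac D2\log\frac\eps{\eps'}.$$
This implies (\ref{eq:scaling}), because $D\leq k-1$.

Let $r(s)=J(2^sD)-J(D)$. This is a $(k,d)$-profile, by Lemma \ref{lem:slope} and $0\leq J\leq\log d$. Since $R(1)=0$, (\ref{eq:sandwich}) gives $0\leq J(D)\leq1.73D$. Another use of (\ref{eq:sandwich}) gives $|R(2^{-s})-r(s)|\leq1.73D$.
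\end{proof}

\section{Ensembles with a prescribed communication cost}

We first make Theorem \ref{thm:formula} explicit for two distributions and apply it to the staircase. We then build pairs with any given profile, and take products to reach $k$ distributions.

\subsection{Two distributions and the staircase}

Let $x\in\{0,1\}$ and write $w_c=(1-\omega_c,\omega_c)$. The polytope $P$ consists of the points $a=(q-\frac12)(-1,1)$ with $q\in[0,1]$, and $\nu$ is the uniform measure in $q$. Up to a function of $q$ and a function of $c$, we have $\ip a{w_c}=2q\omega_c$.

Cut $[0,1]$ into intervals $I_c$ of length $p(c)$, placed in increasing order of $\omega_c$. Let $\omega(q)=\omega_c$ on $I_c$. The convex function $q\mapsto2\int_0^q\omega$ is the maximum of its affine pieces, and the piece over $I_c$ has slope $2\omega_c$. The intercepts of these pieces give prices whose cells are the intervals $I_c$. Therefore, for any $q_c\in I_c$,
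\begin{equation}
\label{eq:lorenz}
\delta(q,c)=2\int_{q_c}^q(\omega(t)-\omega_c)\,dt,\qquad p_\eps(c)=\text{length of }\{q\in[0,1]:\delta(q,c)\leq\eps\}.
\end{equation}
In this case Theorem \ref{thm:formula} reads
\begin{equation}
\label{eq:pair}
\HH_\eps-3.13\leq R(\eps)\leq\HH_\eps+1.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:staircase}]
The upper bound follows from (\ref{eq:scaling}), $R(1)=0$ and $R\leq\log d$.

For the staircase, the likelihood ratios $L_c=\frac{2(d-c+1)}{d+1}$ lie in $(0,2)$ and have spacing $\frac2{d+1}$. So consecutive values of $\omega_c=\frac{L_c}{1+L_c}$ differ by at least $\frac2{9(d+1)}$, and $p(c)=\frac{1+L_c}{2d}\leq\frac3{2d}$. A point $q$ at distance $\tau>0$ from $I_c$ is thus at least $2d\tau/3$ intervals away, and
$$|\omega(q)-\omega_c|\geq\frac{2d\tau}3\cdot\frac2{9(d+1)}\geq\frac{8\tau}{81}.$$
Integrating in (\ref{eq:lorenz}) gives $\delta(q,c)\geq8\tau^2/81$. Hence
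$$p_\eps(c)\leq\frac3{2d}+2\sqrt{\frac{81\eps}8}\leq8\max\Big\{\frac1d,\sqrt\eps\Big\}.$$
So $\HH_\eps\geq\min\{\log d,\frac12\log\frac1\eps\}-3$, and (\ref{eq:pair}) finishes the proof.
\end{proof}

\subsection{Cantor pairs and their products}

\noindent{\bf The pair.} Let $m\geq1$, and let $0=s_0<s_1<\cdots<s_m$ satisfy $s_{j+1}\geq s_j+2$. Put $\lambda_j=2^{j-s_j}$ for $0\leq j\leq m$, and $\lambda_{m+1}=0$. Then $\lambda_0=1$ and $\lambda_{j+1}\leq\lambda_j/2$. For $z\in\{-1,1\}^m$, define
$$y(z)=\sum_{j=1}^m\lambda_jz_j\in(-1,1),\qquad\sigma^\pm(z)=\frac{1\pm y(z)}{2^m}.$$
Let $R_1(\eps)$ be the rate of the equiprobable ensemble $\{\sigma^-,\sigma^+\}$.

\begin{lemma}
\label{lem:cantor}
(i) If $1\leq j\leq m$ and $\eps<2^{1-s_j}$, then $R_1(\eps)\geq j-5.5$.

\noindent(ii) If $0\leq j<m$ and $\eps\geq2^{3-s_{j+1}}$, then $R_1(\eps)\leq j+1$.
\end{lemma}
\begin{proof}
The average distribution is uniform, and $\omega_z=(1+y(z))/2$. For $i\leq j$ we have
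\begin{equation}
\label{eq:gaps}
\lambda_i-\sum_{i<l\leq j}\lambda_l\geq\lambda_j.
\end{equation}
In particular, $\omega_z$ is strictly increasing in the lexicographic order. So the intervals $I_z$ with a given prefix $z_1\ldots z_j$ form a \emph{block} of length $2^{-j}$. On this block, $\omega$ is within $\lambda_{j+1}\leq\lambda_j/2$ of the central value $\frac12(1+\sum_{i\leq j}\lambda_iz_i)$. By (\ref{eq:gaps}), the central values of adjacent blocks differ by at least $\lambda_j$.

(i) On a block two steps away from the block of $z$, we have $|\omega-\omega_z|\geq\lambda_j$. Beyond such a block, (\ref{eq:lorenz}) gives $\delta(q,z)\geq2\cdot2^{-j}\lambda_j=2^{1-s_j}>\eps$. Hence $p_\eps(z)\leq5\cdot2^{-j}$, and (\ref{eq:pair}) gives $R_1(\eps)\geq j-\log5-3.13$.

(ii) On the block of $z$, we have $\delta(q,z)\leq2\cdot2^{-j}\cdot2\lambda_{j+1}=2^{3-s_{j+1}}\leq\eps$. Hence $p_\eps(z)\geq2^{-j}$, and (\ref{eq:pair}) gives $R_1(\eps)\leq j+1$.
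\end{proof}

\noindent{\bf The ensemble.} Let $\ell=k-1$. A letter is now a tuple $C=(Z^1,\ldots,Z^\ell)$ of strings in $\{-1,1\}^m$. Let $\sigma_i^\pm$ be the product distribution that is $\sigma^\pm$ on the $i$-th string and uniform on the others. The ensemble consists of
$$\rho^0=\frac1\ell\sum_{i=1}^\ell\sigma_i^-\ \text{ with prior }\frac12,\qquad\rho^i=\sigma_i^+\ \text{ with prior }\frac1{2\ell}\quad(1\leq i\leq\ell).$$
Its average is the uniform distribution $u$. Let $R(\eps)$ be its rate.

\begin{lemma}
\label{lem:product}
$\ell\,R_1(3\eps)\leq R(\eps)\leq\ell\,R_1(\eps/2)$.
\end{lemma}
\begin{proof}
Claim \ref{clm:repair} gives a channel $N$ for the pair that fixes the uniform distribution, with error at most $\eps$ and information at most $R_1(\eps/2)$. Since $\sigma^+N-\sigma^+=-(\sigma^-N-\sigma^-)$, it moves each of $\sigma^\pm$ by at most $\eps$. So $N^{\otimes\ell}$ moves each $\sigma_i^\pm$, and hence each $\rho^x$, by at most $\eps$. Its information on the uniform input is at most $\ell R_1(\eps/2)$. This proves the upper bound.

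Conversely, let $M$ have error at most $\eps$ on the ensemble, and put $e_i=\Delta(\sigma_i^+M,\sigma_i^+)$. Then $\frac1\ell\sum_ie_i\leq2\eps$ and $\Delta(uM,u)\leq\eps$. Since $\sigma_i^-=2u-\sigma_i^+$, we get $\Delta(\sigma_i^-M,\sigma_i^-)\leq2\eps+e_i$.

Consider the channel on one string that places its input in position $i$, fills the other positions uniformly, applies $M$, and keeps position $i$. Its error on the pair is at most $\eps+e_i$. The strings $Z^i$ are independent under $u$, so
$$\mi C{C'}\geq\sum_i\mi{Z^i}{Z'^i}\geq\sum_iR_1(\eps+e_i)\geq\ell\,R_1(3\eps).$$
The last step holds because $R_1$ is convex and non-increasing.
\end{proof}

\subsection{Realizing a given profile}

\begin{proof}[Proof of Theorem \ref{thm:profiles}(b)]
Let $r$ be a $(k,d)$-profile and $\ell=k-1$. Let $m$ be the largest integer such that $r(s)\geq m\ell$ for some $s$. If $m=0$, then $r<\ell$ everywhere, and $k$ identical distributions will do. Otherwise, define
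$$s_j=\min\{s:r(s)\geq j\ell\}\qquad(0\leq j\leq m).$$
By continuity $r(s_j)=j\ell$, and the bound on the slope gives $s_{j+1}\geq s_j+2$. Take the ensemble built above from these numbers. It has $2^{m\ell}\leq d$ letters.

Fix $s\geq0$, and let $\eps=2^{-s}$ and $j=\lfloor r(s)/\ell\rfloor\leq m$. Then $s_j\leq s$, and $s<s_{j+1}$ if $j<m$.
\begin{itemize}
\item We have $R_1(3\eps)\geq j-6.5$. This is trivial for $j\leq1$. For $j\geq2$, we have $s_{j-1}\leq s-2$, so $3\eps<2^{1-s_{j-1}}$ and Lemma \ref{lem:cantor}(i) applies with $j-1$.
\item We have $R_1(\eps/2)\leq j+3$. If $m\leq j+2$, this follows from $R_1\leq m$. Otherwise $s_{j+3}>s+4$, so $\eps/2\geq2^{3-s_{j+3}}$ and Lemma \ref{lem:cantor}(ii) applies with $j+2$.
\end{itemize}
By Lemma \ref{lem:product}, $\;r(s)-7.5\,\ell\leq R(2^{-s})\leq r(s)+3\ell$.
\end{proof}

For example, take $k=2$ and $\lambda_j=2^{-j/\alpha}$ for $j\leq m$, with $0<\alpha<1$. The posteriors then approximate a Cantor set of dimension $\alpha$. For $0<\eps\leq1$, the rate is within $8$ bits of $\min\{m,\frac\alpha{1+\alpha}\log\frac1\eps\}$. The same exponent is known from the spectral theory of diffusions on Cantor sets \cite{Fujita}.

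\appendix

\section{The single-letter formula and the existence of prices}
\label{app:facts}

\begin{proof}[Proof of Fact \ref{fact:single}]
Let $F(\eps)$ be the least information of a channel with error at most $\eps$. Information and error are both convex in the channel. So $F$ is convex, and hence continuous for $\eps>0$.

The converse follows the argument of \cite[Theorem 2]{ALT}. In any protocol, let the Referee keep a copy of $C^n=C_1\ldots C_n$. Measure Bob's outputs in the standard basis, which does not increase the error. Since $T$ is classical and $E_B$ is independent of $C^n$,
$$nR\geq\mathrm I(C^n:T\,|\,E_B)=\mi{C^n}{TE_B}\geq\mi{C^n}{C'^n}\geq\sum_i\mi{C_i}{C_i'}.$$
Each $X_i-C_i-C_i'$ is a Markov chain with error at most $\eps$. Thus $R\geq F(\eps)$.

For achievability we use the reverse Shannon theorem for an iid source \cite{BSST,Winter}. For any channel, any $\gamma>0$ and all large $n$, shared randomness and $n(\mi C{C'}+\gamma)$ bits suffice to reproduce the iid joint distribution of $(C^n,C'^n)$ within trace distance $\gamma$. The same distance holds with $X^n$ included, because $X^n-C^n-C'^n$ is a Markov chain in both the ideal and the simulated process. Applying this to an optimal channel for error $\eps-\gamma$ gives $R(\eps)\leq F(\eps-\gamma)+\gamma$. Now let $\gamma\to0$.
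\end{proof}

\begin{proof}[Proof of Fact \ref{fact:prices}]
Let $\Phi(b)=\int g\,d\nu+\sum_cp(c)b_c$ in case (i), and replace $g$ by $G$ in case (ii). The function $\Phi$ is convex, and it is unchanged when a constant is added to all prices. When $\min_cb_c=0$, the integral is bounded below independently of $b$, and the sum is at least $\min_cp(c)\cdot\max_cb_c$. So $\Phi$ attains its minimum.

In case (i), ties in the definition of $g$ have measure zero. Hence $\Phi$ is differentiable, with $\partial\Phi/\partial b_c=p(c)-p_0(c)$. In case (ii), $\partial\Phi/\partial b_c=p(c)-\int\pi(c|a)\,d\nu$. In both cases a minimizer has the required property.

In case (ii), $\Phi$ is smooth in $(\beta,b)$. Its second derivative along a change $v$ of the prices is $\int\Var_{c\sim\pi(\cdot|a)}(v_c)\,d\nu(a)$, which is positive unless $v$ is constant. After fixing one price to be zero, the minimizer is therefore unique, and it is smooth in $\beta$ by the implicit function theorem.
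\end{proof}

\end{document}
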